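\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}

\title{Convergence of Self-correcting Q-Learning in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-correcting Q-learning was proposed by Zhu and Rigotti to reduce the maximization bias of Q-learning. Their main theorem states that it converges with probability one in every finite discounted problem with Robbins--Monro step sizes and rewards of finite variance, for every correction parameter $\beta\ge1$. Their argument is a sketch that defers to the stochastic approximation theory of Jaakkola, Jordan and Singh. We give a complete proof of about one page, whose only outside ingredient is the convergence of $L^2$-bounded martingales. The idea is to divide the error by its own running maximum. The upper limit $L$ of this ratio is at most $1$ by construction, and we show that $L\le\gamma L$. This one inequality gives both boundedness and convergence. The same argument covers undiscounted problems in which every policy terminates.
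\end{abstract}

\section{Introduction}

Q-learning \citep{WD92} estimates optimal action values by bootstrapping from the action that currently looks best. With noisy estimates, this choice tends to inflate the values \citep{H10}. To counter the effect, \citet{ZR21} introduced \emph{Self-correcting Q-learning}, which selects the bootstrap action from the table $Q_n-\beta(Q_n-Q_{n-1})$ and evaluates it with $Q_n$. Their Theorem~1 asserts that $Q_n$ still converges to the optimal table $Q^*$.

A proof has to break a circle. The contraction property of the Bellman operator controls the iterates once the averaged noise and the correction are small. But the noise and the correction both scale with the iterates, and unbounded rewards leave no deterministic bound on those. The classical way out is to deal with stability first and with convergence afterwards.

In this paper we do both at once. Let $M_n$ be the largest error seen up to time $n$, or $1$ if that is larger. Measured in units of $M_n$, the error is bounded, the noise has bounded variance and the correction vanishes, \emph{whether or not $M_n$ stays bounded}. Contraction then shows that the error is $o(M_n)$. An error that is $o(M_n)$ eventually stops setting records, so $M_n$ is eventually constant and the error tends to zero.

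\paragraph{Related work.}
The only earlier argument for this theorem that we know of is the sketch of \citet{ZR21}. It splits the error into two processes and then appeals to the steps of the proof of Theorem~1 of \citet{JJS94}. That proof rests on three lemmas: a stochastic approximation theorem for the noise, a rescaling lemma for stability, and a lemma on the noiseless contraction. The other classical route, due to \citet{T94}, proves that an auxiliary noise average vanishes, then proves boundedness by contradiction, and then runs an induction over shrinking boxes. Versions of these results that allow a vanishing perturbation appear in \citet[Proposition~4.5]{BT96} and \citet[Lemma~1]{SJLS00}. One can deduce the theorem from the former, but the work then sits inside the cited result.

For ordinary Q-learning there are further approaches. With bounded rewards, stability follows by induction \citep{G06}. \citet{RA21} give an elementary convergence proof for deterministic rewards, using the action-replay process and the Robbins--Monro theorem. \citet{B26} argue from martingale convergence, through a lemma on processes assumed to be bounded. \citet{SL99}, \citet{W19} and \citet{C26} compare the iterates with an auxiliary averaging process, which is analyzed separately.

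We borrow three ideas. Dividing the \emph{noise} by a version of the running maximum is the device by which \citet{T94} proves boundedness; see also \citet{KV21}. Absorbing noise into the tail of a convergent series is the perturbed-state device of stochastic approximation \citep{KY03}. Treating a nearly greedy action as a vanishing error follows \citet{SJLS00}. The step that we have not seen elsewhere is to run the contraction argument on the \emph{normalized error itself}. It removes the separate stability proof, the splitting into two processes and the induction over boxes.

\paragraph{Paper organization.}
Section~\ref{sec:mdp} fixes the model and the algorithm. Section~\ref{sec:avg} states a lemma on scalar averages, and Section~\ref{sec:conv} states the convergence theorem. Section~\ref{sec:undisc} treats undiscounted problems, and Section~\ref{sec:end} concludes. Appendix~A contains the entire proof of the main theorem, and Appendix~B the proof of the extension.

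\section{Markov Decision Problems and Self-correcting Q-learning}
\label{sec:mdp}

Consider a Markov Decision Process (MDP) with states $S$, actions $A$ and discount factor $\gamma\in[0,1)$. Action $a$ in state $s$ leads to state $s'$ with probability $P_{ss'}(a)$. It yields a reward whose law depends only on $(s,a,s')$ and has mean $R_{ss'}(a)$. The optimal table $Q^*$ is defined by the Bellman equations
\begin{equation}\label{eq:bellman}
Q^*(s,a)=\sum_{s'}P_{ss'}(a)\bigl[R_{ss'}(a)+\gamma V^*(s')\bigr],
\qquad V^*(s)=\max_a Q^*(s,a).
\end{equation}
We write $x=(s,a)$ for a state-action pair and $\|\cdot\|$ for the maximum norm.

The algorithm starts from any fixed table $Q_0$, with $Q_{-1}=Q_0$. At step $n\ge0$ it visits a pair $x_n=(s_n,a_n)$, observes a reward $r_n$ and a next state $s_n'$, and computes
\begin{align}
Q_n^\beta&=Q_n-\beta\,(Q_n-Q_{n-1}),
\qquad \hat a_n\in\arg\max_a Q_n^\beta(s_n',a),\label{eq:select}\\
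Q_{n+1}(x)&=Q_n(x)+\alpha_n(x)\bigl[r_n+\gamma Q_n(s_n',\hat a_n)-Q_n(x)\bigr].\label{eq:update}
\end{align}
As usual $\alpha_n(x)=0$ for $x\ne x_n$, so a sum of step sizes runs over the updates of the pair concerned. In an episodic task, $Q_n=Q^*=0$ at terminal states. These entries carry no error and are never updated, and ``pair'' then means a pair whose state is non-terminal.

Let $\F_n$ be the $\sigma$-field of everything that happens before $(r_n,s_n')$ is drawn, including the choice of $x_n$ and of the step size. Given $\F_n$, the sample $(r_n,s_n')$ has the law that the MDP assigns to $x_n$. The behavior policy (for instance $\epsilon$-greedy), the restarts and the tie-breaking rule are arbitrary, and the step sizes may be random.

\section{Averaging on a growing scale}
\label{sec:avg}

Each entry of the table is a running average of noisy targets. We first study one such average, with targets whose size is governed by a nondecreasing scale $M_n$.

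\begin{lemma}\label{lem:avg}
Let $(\F_n)_{n\ge0}$ be a filtration, and consider real random variables with
\[
X_{n+1}=(1-\alpha_n)X_n+\alpha_nM_nY_n .
\]
Suppose that, with probability one:
\begin{itemize}
\item[(a1)] $\alpha_n\in[0,1]$ is $\F_n$-measurable, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$;
\item[(a2)] $Y_n$ is $\F_{n+1}$-measurable and $\E[Y_n^2\mid\F_n]\le C$ for a constant $C$;
\item[(a3)] $1\le M_0\le M_1\le\cdots$.
\end{itemize}
Then, with probability one,
\[
\textup{(i)}\quad \limsup_n\frac{|X_n|}{M_n}\le\limsup_n\bigl|\E[Y_n\mid\F_n]\bigr|,
\qquad\qquad
\textup{(ii)}\quad \frac{X_{n+1}-X_n}{M_n}\to0 .
\]
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

The lemma puts no limit on the growth of $M_n$. None is needed, because enlarging the scale can only move $X_n/M_n$ toward zero. For $\alpha_n=1/(n+1)$ and conditionally centered $Y_n$, part~(i) is a case of the martingale strong law, which is usually derived from Kronecker's lemma.

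\section{Convergence of Self-correcting Q-learning}
\label{sec:conv}

We apply Lemma~\ref{lem:avg} to every entry of the error, and let the error supply its own scale:
\begin{equation}\label{eq:scale}
\Delta_n=Q_n-Q^*,\qquad
M_n=\max\{1,\|\Delta_0\|,\dots,\|\Delta_n\|\},\qquad
L=\limsup_n\frac{\|\Delta_n\|}{M_n}\in[0,1].
\end{equation}
Part~(ii) makes the correction in Eqn.~\eqref{eq:select} negligible on this scale, and part~(i) then gives $L\le\gamma L$. The result is Theorem~1 of \citet{ZR21}, which we prove in Appendix~A.

\begin{theorem}\label{thm:main}
Assume that:
\begin{itemize}
\item[(C1)] $S$ and $A$ are finite;
\item[(C2)] with probability one, every pair $x$ has $\alpha_n(x)\in[0,1]$, $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$;
\item[(C3)] the rewards have finite variance;
\item[(C4)] $1\le\beta<\infty$.
\end{itemize}
Then the iterates of Eqns.~\eqref{eq:select} and \eqref{eq:update} satisfy $Q_n\to Q^*$ with probability one.
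\end{theorem}

\paragraph{Remarks.}
First, the proof works for every $\beta\ge0$, so it includes ordinary Q-learning. It also applies when several pairs, or all of them, are updated at each step. One then gives each updated pair its own sample and its own $Y_n$, and takes $Y_n=0$ for the other pairs.

Second, an implementation may read $Q_{n-1}(x)$ as the value that entry $x$ held before its latest update, made at a step $k<n$. The proof covers this reading too. The difference in Eqn.~\eqref{eq:select} becomes $Q_{k+1}(x)-Q_k(x)$. This is still $o(M_n)$ by Lemma~\ref{lem:avg}(ii), because $M_k\le M_n$ and (C2) forces $k\to\infty$ as $n\to\infty$.

Third, our proof is not a completion of the sketch in \citet{ZR21}. That sketch asserts that the increments $\delta_n=Q_n-Q_{n-1}$ obey $\delta_{n+1}=(1-\alpha_n)\delta_n+\alpha_n\beta^{-1}e_n$ for a noise term $e_n$, which does not hold as written. With one state, one action, constant reward $1$, $\gamma=0$, $Q_0=0$ and $\alpha_0=1$, there is no noise and the recursion gives $\delta_1=0$, whereas $\delta_1=1$. We need no recursion for the increments.

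\section{Undiscounted Self-correcting Q-learning}
\label{sec:undisc}

\citet{ZR21} define $Q^*$ for $\gamma<1$, but their pseudocode and some of their experiments allow $\gamma=1$. A further assumption is then necessary. For one state with a self-loop of reward $1$, Eqn.~\eqref{eq:bellman} has no solution and $Q_n\to\infty$. Under the assumption customary for Q-learning, our proof carries over with a weighted norm, as Appendix~B shows.

\begin{theorem}\label{thm:undisc}
Let $\gamma=1$ and assume (C1)--(C4). Suppose that from every state, every deterministic stationary policy reaches a terminal state with probability one. Then Eqn.~\eqref{eq:bellman} has a unique solution $Q^*$ vanishing at terminal states, and $Q_n\to Q^*$ with probability one.
\end{theorem}

\section{Conclusion and Discussion}
\label{sec:end}

The convergence of Self-correcting Q-learning follows from one scalar lemma and the inequality $L\le\gamma L$. The proof uses only one feature of the selection rule: the value of the selected action is within $o(M_n)$ of the greedy value. It therefore applies to any other rule with this feature, and it explains why $\beta$ needs no upper bound.

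The argument is purely asymptotic. It gives no rate, and it does not say which $\beta$ best reduces the bias after finitely many steps. Those questions call for a quantitative analysis.

\appendix

\section*{Appendix A}

We quote one result: \emph{a martingale $(Z_n)$ with $\sup_n\E[Z_n^2]<\infty$ converges with probability one to a finite limit} \citep[Section~12.1]{W91}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:avg}}]
Write $Y_n=u_n+\xi_n$ with $u_n=\E[Y_n\mid\F_n]$. Then $u_n^2\le C$ and $\E[\xi_n^2\mid\F_n]\le C$. For each positive integer $K$, the partial sums of $\sum_n\alpha_n\xi_n\mathbf 1\{\alpha_0^2+\dots+\alpha_n^2\le K\}$ form a martingale with second moments at most $CK$, so they converge almost surely. By (a1), almost every path has a $K$ for which all the indicators equal $1$. Hence $\sum_n\alpha_n\xi_n$ converges almost surely. Fix a path on which this and the assumptions hold.

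Take any $c>\limsup_n|u_n|$ and put
\[
h_n=c-\sum_{k\ge n}\alpha_k\xi_k,
\qquad\text{so that}\qquad
h_{n+1}=h_n+\alpha_n\xi_n\quad\text{and}\quad h_n\to c .
\]
There is an $m$ such that $h_n\ge|u_n|\ge0$ for all $n\ge m$. For these $n$, since $M_{n+1}\ge M_n$,
\begin{align*}
X_{n+1}-M_{n+1}h_{n+1}
&\le X_{n+1}-M_n(h_n+\alpha_n\xi_n)\\
&=(1-\alpha_n)(X_n-M_nh_n)+\alpha_nM_n(u_n-h_n)\\
&\le(1-\alpha_n)(X_n-M_nh_n).
\end{align*}
As $\sum_n\alpha_n=\infty$, we have $\prod_{n\ge m}(1-\alpha_n)=0$, and so $\limsup_n(X_n-M_nh_n)\le0$. Dividing by $M_n\ge1$ gives $\limsup_nX_n/M_n\le c$. The same holds with $(-X_n,-Y_n)$ in place of $(X_n,Y_n)$, and letting $c$ decrease to $\limsup_n|u_n|$ proves~(i).

For (ii), write $(X_{n+1}-X_n)/M_n=\alpha_n\xi_n+\alpha_n(u_n-X_n/M_n)$. The first summand is the general term of a convergent series. In the second, $\alpha_n\to0$, and the bracket is bounded by~(i).
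\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\Delta_n$, $M_n$ and $L$ be as in Eqn.~\eqref{eq:scale}. Subtracting $Q^*(x)$ from Eqn.~\eqref{eq:update} gives, for every pair $x$,
\begin{equation}\label{eq:error}
\Delta_{n+1}(x)=(1-\alpha_n(x))\Delta_n(x)+\alpha_n(x)M_nY_n,
\qquad
Y_n=\frac{r_n+\gamma Q_n(s_n',\hat a_n)-Q^*(x_n)}{M_n}.
\end{equation}
Since $\|Q_n\|\le\|Q^*\|+M_n$ and $M_n\ge1$, we have $|Y_n|\le|r_n|+2\|Q^*\|+1$. So (a2) follows from (C1) and (C3), and Lemma~\ref{lem:avg} applies to each of the finitely many sequences $X_n=\Delta_n(x)$.

Let $d_n=\|Q_n^\beta-Q_n\|=\beta\|\Delta_n-\Delta_{n-1}\|$ for $n\ge1$. Part~(ii) and $M_{n-1}\le M_n$ give $d_n/M_n\to0$. The action $\hat a_n$ maximizes $Q_n^\beta(s_n',\cdot)$, so it comes within $2d_n$ of maximizing $Q_n(s_n',\cdot)$. Therefore
\begin{equation}\label{eq:greedy}
\bigl|Q_n(s_n',\hat a_n)-V^*(s_n')\bigr|\le\max_a|\Delta_n(s_n',a)|+2d_n .
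\end{equation}
Eqn.~\eqref{eq:bellman} says that $\E[r_n+\gamma V^*(s_n')\mid\F_n]=Q^*(x_n)$. As $\Delta_n$, $M_n$ and $d_n$ are $\F_n$-measurable,
\begin{equation}\label{eq:drift}
\bigl|\E[Y_n\mid\F_n]\bigr|
=\frac{\gamma}{M_n}\Bigl|\E\bigl[Q_n(s_n',\hat a_n)-V^*(s_n')\bigm|\F_n\bigr]\Bigr|
\le\gamma\,\frac{\|\Delta_n\|+2d_n}{M_n}.
\end{equation}
Part~(i) now gives $\limsup_n|\Delta_n(x)|/M_n\le\gamma L$ for every $x$, that is, $L\le\gamma L$. Since $L\le1$ and $\gamma<1$, we get $L=0$ with probability one.

In particular $\|\Delta_n\|<M_n$ for all large $n$. Because $M_n=\max\{M_{n-1},\|\Delta_n\|\}$, this forces $M_n=M_{n-1}$ for all large $n$. Thus $M_n$ is eventually constant, and $L=0$ says that $\|\Delta_n\|\to0$.
\end{proof}

\section*{Appendix B}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:undisc}}]
We use the standard weights for terminating problems \citep[Section~2.2]{BT96}, and include their construction. For a deterministic stationary policy $\pi$, let $w_\pi(s)$ be the expected number of steps from $s$ to termination. It is finite because $S$ is finite, and it is $0$ at terminal states and at least $1$ elsewhere. Choose $\pi$ to maximize $\sum_sw_\pi(s)$, and put $w=w_\pi$ and $\zeta=1-1/\max_sw(s)<1$. We claim that every pair $(s,a)$ satisfies
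\begin{equation}\label{eq:weights}
\sum_{s'}P_{ss'}(a)\,w(s')\le w(s)-1\le\zeta\,w(s).
\end{equation}
The second inequality is immediate, and the first is an equality when $a=\pi(s)$. Suppose that the first fails at $(s,a)$. Let $\pi'$ choose $a$ at $s$ and agree with $\pi$ elsewhere, and let $P'$ be its transition matrix on the non-terminal states. On those states the vector $g=\mathbf 1+P'w-w$ is nonnegative and nonzero. Moreover $w_{\pi'}-w=g+P'(w_{\pi'}-w)$ and $(P')^k\to0$, so $w_{\pi'}-w=\sum_{k\ge0}(P')^kg\ge g$. This contradicts the choice of $\pi$.

Let $\|Q\|_w$ be the maximum of $|Q(s,a)|/w(s)$ over all pairs. By Eqn.~\eqref{eq:weights}, the right side of Eqn.~\eqref{eq:bellman} defines a $\zeta$-contraction in this norm on the tables that vanish at terminal states. So $Q^*$ exists and is unique.

The proof of Theorem~\ref{thm:main} holds for $\gamma=1$ up to and including Eqn.~\eqref{eq:drift}. Inserting Eqns.~\eqref{eq:greedy} and \eqref{eq:weights} into the equality in Eqn.~\eqref{eq:drift} gives
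\[
\bigl|\E[Y_n\mid\F_n]\bigr|\le\frac{\zeta\,w(s_n)\|\Delta_n\|_w+2d_n}{M_n}.
\]
Put $L_w=\limsup_n\|\Delta_n\|_w/M_n\le1$. For a pair $x=(s,a)$, the recursion in Eqn.~\eqref{eq:error} is unchanged if $Y_n$ is replaced by $Y_n\mathbf 1\{x_n=x\}$. Lemma~\ref{lem:avg}(i) then gives $\limsup_n|\Delta_n(x)|/M_n\le\zeta\,w(s)L_w$. Hence $L_w\le\zeta L_w$, so $L_w=0$ and therefore $L=0$. The last paragraph of the proof of Theorem~\ref{thm:main} yields $\|\Delta_n\|\to0$.
\end{proof}

\end{document}
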